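\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\ord}{ord}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the number of distinct values needed to maximize the ranks of
Toeplitz block matrices simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block lower triangular Toeplitz block matrix with blocks of a given pattern
is known to attain its maximum rank with entries $0$ and $1$. We show that,
for large $k$ and over any field, some patterns need $k^{1/3-o(1)}$ distinct
values if the matrices with $1,\dots,k$ block rows are to attain their maximum
ranks simultaneously. Over infinite fields, $O(k^{1/3}\log^{8/3}(2n))$ values
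suffice for blocks of size $n\times n$, and the exponent $1/3$ is exact for
$k^{4/3}\le n\le\exp(k^{o(1)})$. The values $0$ and $1$ suffice for all
patterns if and only if $k\le6$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A polynomial matrix
\[
H(z)=\sum_{i\ge0}z^iH_i
\]
over a field $\F$ gives rise to the Toeplitz block matrices
\[
T_k(H)=
\begin{pmatrix}
H_0\\
H_1&H_0\\
\vdots&\ddots&\ddots\\
H_{k-1}&\cdots&H_1&H_0
\end{pmatrix},
\qquad k\ge1.
\]
The sequence of their ranks is equivalent to the Smith form of $H$ at $z=0$
\cite{VanDooren}. With $z=s^{-1}$, this is what systems theory calls the
structure at infinity.

We call $H$ a \emph{pattern} if each entry of each $H_i$ is either a fixed zero
or a parameter that occurs nowhere else, and a \emph{pencil} if, in addition,
$H_i=0$ for $i\ge2$. The vector of parameters is denoted by $p\in\F^q$.
Extending work of Edmonds \cite{Edmonds}, Poljak \cite{Poljak} and others,
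Rei\ss ig \cite{Reissig} proved that, over any field, the maximum of
$\rank T_k(H)(p)$ is the term rank of $T_k(H)$, and that it is attained at some
$p\in\{0,1\}^q$.

That vector $p$ depends on $k$. To realize the generic structure at infinity,
or an initial part of it, one vector has to serve several $k$. We say that $p$
is a \emph{common maximizer of order $k$} if it maximizes $\rank T_l(H)$ for
all $l\le k$, and we write $\nu(p)$ for the number of distinct values among its
components. Let $\nu_\F(n,k)$ be the least number such that every pattern with
at most $n$ rows and at most $n$ columns has a common maximizer $p$ of order
$k$ with $\nu(p)\le\nu_\F(n,k)$. If there is no such number, we set
$\nu_\F(n,k)=\infty$. The values may be chosen freely for each pattern.

Our aim is to find out how much of the theorem of \cite{Reissig} survives for
common maximizers. We prove that the values $0$ and $1$ suffice up to order $6$
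and no further. Over every field, and for all sufficiently large $k$,
\begin{equation}
\label{e:lower}
\nu_\F(n,k)\ge k^{1/3}\,2^{-5\sqrt{\log k}}
\qquad\text{if $n\ge k^{4/3}$}.
\end{equation}
(Logarithms are to base $2$.) The same number of values is needed for some
pencils of size at most $k^{7/3}$. Conversely, over every infinite field,
\begin{equation}
\label{e:upper}
\nu_\F(n,k)=O\bigl(k^{1/3}\log^{8/3}(2n)\bigr)
\qquad\text{and}\qquad
\nu_\F(n,k)=O\bigl(k^{1/2}\bigr),
\end{equation}
with absolute constants. For infinite fields, therefore,
\[
\nu_\F(n,k)=k^{1/3+o(1)}
\qquad\text{if $k\to\infty$ and $k^{4/3}\le n\le\exp(k^{o(1)})$}.
\]

We know of no earlier study of $\nu_\F$. The closest work concerns the size of
a finite field over which $t$ matrices with shared parameters can be made
nonsingular, a question from network coding. Any set of $t+1$ values suffices
for this, see e.g.\ \cite{Harvey}, which gives
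$\nu_\F(n,k)\le\lceil k/2\rceil+1$ if $\F$ has that many elements. The
classical example in the other direction is a $2\times N$ matrix all of whose
$2\times2$ minors are to be nonzero \cite{Feder,Sun}. It needs about $\sqrt N$
values, and by Proposition~\ref{p:embed} below it leads to the exponent $1/4$.
Thus \eqref{e:lower} and \eqref{e:upper} improve on both of the exponents that
these arguments give. A limit of a similar kind is known for chain partitions
of posets: two consecutive orders can always be served by one partition
\cite{GreeneKleitman}, while nonconsecutive orders in general cannot
\cite{West}.

The proofs, given in section~\ref{sec:results}, borrow several ideas. For
\eqref{e:lower}, we cover all $4$-cycles of a dense graph by few induced unions
of disjoint $4$-cycles. This adapts the use of Behrend's spheres \cite{Behrend}
for induced matchings \cite{RuzsaSzemeredi,AlonMoitraSudakov}. For
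\eqref{e:upper}, we first pass to sparse graphs by means of edge weights, in
the manner of \cite{MVV,FGT}. We then count colourings by the method of
Rosenfeld \cite{Rosenfeld}, see also \cite{WanlessWood}. That method applies
because a vanishing determinant, however large, turns out to restrict the
values of four or six neighbouring entries.

\section{Preliminaries}
\label{sec:prelim}
All graphs are simple and bipartite, and their vertices are called rows and
columns. We write $V(M)$ for the set of vertices covered by a matching $M$, and
$G[V]$ for the subgraph of $G$ induced by $V$. If a graph $D$ has as many rows
as columns, its \emph{matrix} has the indeterminate $x_e$ in the position of
each edge $e$ and zeros elsewhere. The determinant of that matrix, defined up
to sign, is denoted by $\det D$. It is a nonzero polynomial iff $D$ has a
perfect matching. The empty graph has determinant $1$.

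As in \cite{Reissig}, a pattern $H$ is described by a weighted graph $G$, but
we use nonnegative weights. Row $r$ and column $c$ are joined by an edge $e$ if
$(H_i)_{r,c}$ is a parameter for some $i$. The least such $i$ is the weight
$w_e$, and the corresponding parameter is identified with $x_e$. Conversely,
every graph with nonnegative integer weights defines a pattern with the entries
$x_ez^{w_e}$. A matching $M$ of $G$ is \emph{$l$-optimal} if it maximizes
\[
l\,|M|-w(M),\qquad\text{where } w(M)=\sum_{e\in M}w_e.
\]
We denote by $D_M$ the union of all perfect matchings of least weight in
$G[V(M)]$.

Two standard facts on weighted bipartite matchings \cite[Ch.~17]{Schrijver}
will be used.
\begin{itemize}
\item[(F1)] If $D$ is the union of all perfect matchings of least (resp.,
greatest) weight in a graph, then every perfect matching of $D$ has that
weight.
\item[(F2)] The least weight $\delta(\mu)$ of a matching with $\mu$ edges is a
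convex function of $\mu$.
\end{itemize}

\begin{lemma}
\label{l:criterion}
A vector $p$ maximizes $\rank T_l(H)$ iff $\det D_M$ is nonzero at $p$ for some
$l$-optimal matching $M$.
\end{lemma}
\begin{proof}
The matrix $T_l(H)(p)$ represents multiplication by $H(p)$ modulo $z^l$. Let
$\alpha_1\le\alpha_2\le\dots$ be the exponents in the Smith form of $H(p)$ over
$\F[[z]]$. Then $\alpha_1+\dots+\alpha_\mu$ is the least order in $z$ of a
$\mu\times\mu$ minor, and so
\[
\rank T_l(H)(p)=\sum_i\max\{l-\alpha_i,0\}
=\max_{|I|=|J|}\bigl(l\,|I|-\ord\det H(p)_{I,J}\bigr).
\]
The minor with rows $I$ and columns $J$ vanishes unless $G[I\cup J]$ has a
perfect matching. If $M$ is one of least weight, the minor has order at least
$w(M)$, and its coefficient of $z^{w(M)}$ is $\pm\det D_M$ by (F1). Hence the
rank is at most $\max_M(l|M|-w(M))$, with equality iff the stated condition
holds. The condition does hold if $x$ is the indicator vector of an $l$-optimal
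matching.
\end{proof}

\begin{lemma}
\label{l:reduce}
For every $l\in\N$, some matching is both $l$-optimal and $(l+1)$-optimal.
Consequently, if $H$ has at most $n$ rows and $k\in\N\cup\{\infty\}$, there are
$t\le\min\{\lceil k/2\rceil,n\}$ subgraphs $D_1,\dots,D_t$ of $G$, each with a
perfect matching, such that every $p$ at which all $\det D_j$ are nonzero is a
common maximizer of order $k$.
\end{lemma}
\begin{proof}
Let $\mu$ be largest with $\delta(\mu)-\delta(\mu-1)\le l$, or $\mu=0$ if there
is no such number. By (F2), all increments of $\delta$ up to $\mu$ are at most
$l$, and by integrality all later ones are at least $l+1$. So any matching with
$\mu$ edges and weight $\delta(\mu)$ is optimal for both $l$ and $l+1$. Fix one
such matching for each positive $\mu$ that arises from an odd $l\le k$, and
apply Lemma~\ref{l:criterion}.
\end{proof}

\section{Results}
\label{sec:results}
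We begin with the lower bound. The first step is a converse to
Lemma~\ref{l:reduce}: a common maximizer of order $2t-1$ can be forced to make
$t$ prescribed minors of one matrix nonzero.

\begin{proposition}
\label{p:embed}
Let $\Gamma$ be a graph with $N$ rows and $N$ columns, let $t\ge1$, and let
$V_0,\dots,V_{t-1}$ be vertex sets such that each $\Gamma[V_j]$ has a perfect
matching. Then there is a square pattern of size at most $N(t+1)$, whose
parameters include the $x_e$ for all edges $e$ of $\Gamma$, such that over any
field all $\det\Gamma[V_j]$ are nonzero at every common maximizer of order
$2t-1$.\\
There is also a square pencil of size at most $2Nt(t+1)$ with this property.
\end{proposition}
\begin{proof}
We build graphs $B_0\subseteq\dots\subseteq B_{t-1}=B$ from $\Gamma$ by growing
a pendant path at each vertex $v$ of $\Gamma$. Initially all paths have length
$0$. To obtain $B_j$, extend the path at $v$ by one edge if this is needed to
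make its length even for $v\in V_j$ and odd for $v\notin V_j$. Each $B_j$ is an
induced subgraph of $B$. For a vertex $u$ of $B$, let $a_u$ be the least $j$
with $u\in V(B_j)$.

In a perfect matching of $B_j$, the edges on the paths are forced, starting
from the free ends, and they cover $v$ iff $v\notin V_j$. So the perfect
matchings of $B_j$ are those of $\Gamma[V_j]$, each joined with one fixed set
of edges. In particular, $B$ has equally many rows and columns, at most
$N(t+1)$ of each.

Give the edge $\{u,u'\}$ of $B$ the weight $a_u+a_{u'}$, and let $l=2j+1$. For
every matching $M$ of $B$,
\[
l\,|M|-w(M)=\sum_{u\in V(M)}\bigl(j+\tfrac12-a_u\bigr).
\]
The summand is positive for $u\in V(B_j)$ and negative otherwise. Hence the
$l$-optimal matchings are exactly the perfect matchings of $B_j$. For each of
them, $\det D_M$ is a multiple of $\det\Gamma[V_j]$, and
Lemma~\ref{l:criterion} gives the first claim.

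To obtain a pencil, give all edges of $B$ the weight $0$, and attach to each
vertex $u$ of $B$ a new path of length $2a_u$ with the weights
$0,1,\dots,0,1$, starting from $u$. The resulting pattern is square, of size at
most $2Nt(t+1)$. Consider a matching whose part in $B$ is $M$, and again let
$l=2j+1$. If $u\notin V(M)$, the new path at $u$ contributes at most $la_u$ to
the objective, with equality only for its edges of weight $0$. If $u\in V(M)$,
it contributes $la_u-a_u$ if all its edges of weight $1$ are taken, and at most
$la_u-l$ otherwise. The objective is thus at most
\[
l\sum_{u\in V(B)}a_u+\sum_{u\in V(M)}\bigl(j+\tfrac12-\min\{a_u,l\}\bigr).
\]
This bound is largest exactly if $V(M)=V(B_j)$. In that case it is attained by
exactly one choice of edges on the new paths, since $a_u<l$ on $V(B_j)$. So the
$l$-optimal matchings are the perfect matchings of $B_j$, each joined with one
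fixed set of edges, and we conclude as before.
\end{proof}

If $\Gamma[V_j]$ is a disjoint union of $4$-cycles, its determinant is a
product of $2\times2$ minors. We now construct a graph in which a single set
$V_j$ accounts for many such minors.

\begin{proposition}
\label{p:sphere}
Let $b,d\ge2$ be integers, $N=b^d$ and $W=db^2$. There are a graph $\Gamma$
with $N$ rows, $N$ columns and at least $N^2/W$ edges, and at most $(2^dNW)^3$
vertex sets $V_j$, such that each $\Gamma[V_j]$ is a disjoint union of
$4$-cycles and each $4$-cycle of $\Gamma$ is a component of some $\Gamma[V_j]$.
\end{proposition}
\begin{proof}
Let the rows and the columns be two copies of $Q=\{0,\dots,b-1\}^d$. The
squared Euclidean distance $\|r-c\|^2$ takes at most $W$ values on $Q\times Q$.
Let $\rho$ be a most frequent one, and join $r$ to $c$ iff $\|r-c\|^2=\rho$.

Write the rows of each $4$-cycle as $u$, $u+f$ and its columns as $u+g$, $u+h$,
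fixing one such representation. Define the \emph{type} of the cycle to be
\[
\bigl(f,\,g,\,h,\,\langle u,f\rangle,\,\langle u,g\rangle,\,
\langle u,h\rangle\bigr).
\]
There are at most $2^dN$ possibilities for each of the three vectors, and then
at most $d(b-1)^2+1\le W$ for each inner product. So there are at most
$(2^dNW)^3$ types.

Consider two cycles of the same type, with base points $u\ne u'$. Then $u-u'$
is orthogonal to $f$, $g$ and $h$. For $f'\in\{0,f\}$ and $g'\in\{g,h\}$, it
follows that
\[
\|(u+f')-(u'+g')\|^2=\|u-u'\|^2+\|f'-g'\|^2=\|u-u'\|^2+\rho>\rho .
\]
Hence no row of either cycle is adjacent to a column of the other. In
particular, the two cycles share no vertex. For each type that occurs, take as
$V_j$ the set of vertices of all cycles of that type.
\end{proof}

\begin{theorem}
\label{t:lower}
For every sufficiently large $k$, there are a square pattern of size at most
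$k^{4/3}$ and a square pencil of size at most $k^{7/3}$ such that, over any
field, every common maximizer $p$ of order $k$ of either of them fulfills
\[
\nu(p)\ge k^{1/3}\,2^{-5\sqrt{\log k}}.
\]
\end{theorem}
\begin{proof}
Let $d=\lceil\sqrt{\log k}\,\rceil$, and let $b$ be the largest integer with
$2^dd\,b^{d+2}\le(k/2)^{1/3}$. For large $k$ we have $b,d\ge2$. Let $N$, $W$,
$\Gamma$ and the sets $V_j$ be as in Proposition~\ref{p:sphere}, and let $t$ be
the number of these sets. Then $2t\le k$ and $N\le k^{1/3}$. The maximality of
$b$ gives $2^dd\,(2b)^{d+2}>(k/2)^{1/3}$, and we also have
$b\le k^{1/(3d)}\le2^{d/3}$. Therefore, for large $k$,
\begin{equation}
\label{e:size}
\frac{N}{2W^2}=\frac{b^{d+2}}{2d^2b^6}
>\frac{(k/2)^{1/3}}{8d^3\,16^d}\ge k^{1/3}\,2^{-5\sqrt{\log k}}\ge1 .
\end{equation}

Suppose the edges of $\Gamma$ carry at most $s$ distinct values, where
$1\le s\le N/(2W^2)$. We count as in \cite{KST}. A column of degree $\kappa$
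has at least $\kappa^2/s-\kappa$ ordered pairs of distinct neighbours to which
it is joined by edges of equal value. If $\Gamma$ has $m\ge N^2/W$ edges, the
sum over all columns is at least
\[
m\Bigl(\frac{m}{Ns}-1\Bigr)\ge\frac{N^2}{W}\,(2W-1)\ge N^2 .
\]
Hence some ordered pair of rows is counted at two columns. This yields a
$4$-cycle whose matrix has two equal rows, so that some $\det\Gamma[V_j]$
vanishes. The case $s=1$ also shows that $t\ge1$.

Now apply Proposition~\ref{p:embed}. The two sizes are at most
$N(t+1)\le k^{4/3}$ and $2Nt(t+1)\le k^{7/3}$. At a common maximizer $p$ of
order $k$, no $\det\Gamma[V_j]$ vanishes. So $\nu(p)>N/(2W^2)$, and
\eqref{e:size} completes the proof.
\end{proof}

We turn to the upper bounds. To \emph{colour} an edge $e$ with $i$ means to
replace $x_e$ by a new indeterminate $\xi_i$. Uncoloured edges keep their own
indeterminates. The following lemma bounds the number of colourings of a few
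edges that make a determinant vanish, whatever has been done with the other
edges.

\begin{lemma}
\label{l:zeros}
Let $\K$ be the field of rational functions in $\xi_1,\dots,\xi_s$ over any
field, and let $P\in\K[X_1,\dots,X_g]$ have degree at most $1$ in each
variable. Then the number of tuples $(i_1,\dots,i_g)$ such that, at the point
$(\xi_{i_1},\dots,\xi_{i_g})$,
\[
P=0\qquad\text{and}\qquad\partial P/\partial X_h\ne0\quad(h=1,\dots,g),
\]
is at most $c_gs^{\lfloor g/2\rfloor}$, where $c_g$ depends only on $g$.
\end{lemma}
\begin{proof}
Let $U\subseteq\K^s$ be the $\K$-span of the gradients, with respect to $\xi$,
of the $2^g$ coefficients of $P$. Call a vector of $U$ \emph{sparse} if it has
at most $g$ nonzero components, and let $S$ be the union of the supports of all
sparse vectors. The span of the sparse vectors has a basis of at most $2^g$
sparse vectors, so $|S|\le g2^g$.

Take a tuple as in the statement, and differentiate the identity
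$P(\xi_{i_1},\dots,\xi_{i_g})=0$ with respect to $\xi$. By the product rule,
\[
\sum_{h=1}^g\frac{\partial P}{\partial X_h}(\xi_{i_1},\dots,\xi_{i_g})\,
\mathbf e_{i_h}\in U,
\]
where $\mathbf e_i$ is the $i$th unit vector. This vector is sparse, and its
support contains every index that occurs exactly once in the tuple. All such
indices thus lie in $S$, and at most $\lfloor g/2\rfloor$ other indices occur.
Since $\{1,\dots,g\}$ has at most $g^g$ partitions, we may take
$c_g=g^g(g2^g)^g$.
\end{proof}

\begin{proposition}
\label{p:colour}
Let $D_1,\dots,D_t$ be subgraphs of a graph with edge set $E$, each with a
perfect matching and with all degrees at most $\Delta$, where $t,\Delta\ge1$.
Then, over any field, $E$ can be coloured with $O(t^{1/3}\Delta^{5/3})$ colours
so that every $\det D_j$ remains a nonzero polynomial.
\end{proposition}
\begin{proof}
Let $m=t\Delta^5$ and $s=\lceil Km^{1/3}\rceil$, with an absolute constant $K$
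chosen below. Let $\mathcal Z$ be the set of $4$-cycles that are contained in
some $D_j$. Call an edge \emph{heavy} if it lies in more than $m^{2/3}$ members
of $\mathcal Z$, and \emph{light} otherwise. A vertex lies in at most
$t\Delta^3\le m$ members of $\mathcal Z$, so it is incident with at most
$2m^{1/3}$ heavy edges. We use $s$ colours for the heavy edges and $s$ other
colours for the light ones.

Call such a colouring of a set $F\subseteq E$ \emph{good} if
\begin{itemize}
\item[(a)] adjacent heavy edges of $F$ have different colours, and
\item[(b)] every $\det D_j$ remains a nonzero polynomial.
\end{itemize}
Restrictions of good colourings are good. Let $\gamma(F)$ be the number of good
colourings of $F$, so that $\gamma(\emptyset)=1$. It suffices to show
\begin{equation}
\label{e:growth}
\gamma(F\cup\{e\})\ge\frac s2\,\gamma(F)\qquad\text{for all $e\notin F$}.
\end{equation}
We use induction on $|F|$. The induction hypothesis implies
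\begin{equation}
\label{e:erase}
\gamma(F\setminus F')\le(2/s)^{|F'|}\gamma(F)
\qquad\text{for all $F'\subseteq F$}.
\end{equation}
There are $s\gamma(F)$ colourings of $F\cup\{e\}$ that are good on $F$. At most
$4m^{1/3}\gamma(F)$ of them violate (a).

Consider one that fulfills (a) but makes some $\det D_j$ vanish, and let $A$ be
the coloured matrix of $D_j$. Before $e$ was coloured, the determinant was
nonzero and of degree at most $1$ in $x_e$. Hence $e$ is an edge of $D_j$ whose
cofactor in $A$ is nonzero, and $A$ has corank $1$ over the field of rational
functions. So there are vectors $y$ and $y'$ with $y^TA=0$ and $Ay'=0$ such
that the cofactor of position $(r,c)$ is $y_ry'_c$. Call an edge of $D_j$
\emph{critical} if its cofactor is nonzero.

Every critical edge is coloured, because the cofactor of an uncoloured edge $f$
is $\partial\det A/\partial x_f=0$. Moreover, no vertex is incident with
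exactly one critical edge. Indeed, if $y_r\ne0$, the nonzero terms in
$\sum_cA_{r,c}y'_c=0$ correspond to the critical edges at $r$, and columns are
treated in the same way. Let $Z$ be the component of $e$ in the graph formed by
the critical edges. All its degrees are at least $2$. So either $Z$ is a
$4$-cycle, or it has at least three vertices on one side and hence at least six
edges.

\emph{Case 1: $Z$ is a $4$-cycle.} The $2\times2$ matrix of $Z$ annihilates the
corresponding part of $y'$ and is therefore singular. So the two perfect
matchings of $Z$ carry the same multiset of colours, and each edge of $Z$ has
the colour of an adjacent edge of $Z$. By (a), all four edges are light. There
are thus at most $m^{2/3}$ possibilities for $Z$, and at most $2s^2$ for its
colouring. The remaining colouring is good on a set that lacks three edges of
$F$. By \eqref{e:erase}, the number of colourings in this case is at most
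\[
m^{2/3}\cdot2s^2\cdot(2/s)^3\gamma(F)=16\,m^{2/3}s^{-1}\gamma(F).
\]

\emph{Case 2: $Z$ has at least six edges.} Then $e$ belongs to a connected set
$Y$ of six critical edges of $D_j$. Adding one edge at a time, we see that
there are at most $t\cdot6!\,\Delta^5=720m$ possibilities for $(j,Y)$. Fix
$(j,Y)$ and the good colouring of $F\setminus Y$, and regard $\det D_j$ as a
polynomial in the $x_f$, $f\in Y$. Its partial derivatives are the cofactors of
these edges. By Lemma~\ref{l:zeros}, at most $c_6(2s)^3$ colourings of $Y$ make
the determinant vanish and all six edges critical. By \eqref{e:erase}, the
number of colourings in this case is at most
\[
720m\cdot c_6(2s)^3\cdot(2/s)^5\gamma(F)=c\,ms^{-2}\gamma(F),
\]
where $c$ is an absolute constant.

Altogether, at most $(4K^{-1}+16K^{-2}+cK^{-3})\,s\gamma(F)$ of the
$s\gamma(F)$ colourings are not good. For sufficiently large $K$, this proves
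\eqref{e:growth}.
\end{proof}

The bound on the degrees can be arranged at a logarithmic cost. We use
geometrically distributed weights, as in \cite{LinialSaks}, and an injection
similar to the one in Ta-Shma's proof \cite{TaShma} of the isolation lemma.

\begin{proposition}
\label{p:sparse}
Let $D_1,\dots,D_t$, $t\le n$, be subgraphs of a graph with at most $n$ rows,
at most $n$ columns and edge set $E$, each with a perfect matching. Let
$\Delta=\lceil4\log(4n)\rceil$. Then there is
$\omega\colon E\to\{0,\dots,\Delta-1\}$ such that, for every $j$, the union
$D'_j$ of the perfect matchings of $D_j$ of greatest $\omega$-weight has all
degrees at most $\Delta$.
\end{proposition}
\begin{proof}
Choose the $\omega_e$ independently, with $\Pr(\omega_e=i)=2^{-i-1}$ for
$i\ge0$. Fix $j$ and a vertex $v$ of $D_j$, and let $L(\omega)$ be the set of
edges of $D'_j$ at $v$. For a nonempty $S\subseteq L(\omega)$, let $\omega'$
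arise from $\omega$ by adding $1$ on $S$. Since every perfect matching has
exactly one edge at $v$, we have $L(\omega')=S$. The map
$(\omega,S)\mapsto\omega'$ is therefore injective. As
$\Pr(\omega')=2^{-|S|}\Pr(\omega)$, summation over all pairs $(\omega,S)$ gives
\[
\sum_\omega\Pr(\omega)\bigl((3/2)^{|L(\omega)|}-1\bigr)\le1 .
\]
Hence $\Pr(|L(\omega)|>\Delta)\le2(2/3)^\Delta$. There are at most $2n^2$ pairs
$(j,v)$ and at most $n^2$ edges, and $\Pr(\omega_e\ge\Delta)=2^{-\Delta}$. So
$\omega$ fails with probability at most $5n^2(2/3)^\Delta\le5/16$.
\end{proof}

A simpler argument gives a bound that does not involve $n$.

\begin{proposition}
\label{p:sqrt}
Let $D_1,\dots,D_t$, $t\ge1$, be subgraphs of a graph with edge set $E$, each
with a perfect matching. Then, over any field, $E$ can be coloured with
$O(t^{1/2})$ colours so that every $\det D_j$ remains a nonzero polynomial.
\end{proposition}
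\begin{proof}
Use $s=\lceil K\sqrt t\,\rceil$ colours, with a large absolute constant $K$,
and colour the edges row by row. When row $r$ is reached, each determinant that
involves $r$ is a nonzero linear form in the $x_e$, $e\ni r$. Forms with one
term cannot be made to vanish.

Say that $e$ and $f$ \emph{conflict} if one of the forms is a multiple of
$x_e-x_f$. There are at most $t$ conflicts, so every nonempty set of edges has
a member in conflict with at most $\sqrt{2t}$ other members. Hence the edges at
$r$ can be ordered so that each conflicts with at most $\sqrt{2t}\le s/2$
earlier ones. Colour them in this order, each uniformly at random among the
colours not used on earlier conflicting edges. At every step, each colour has
conditional probability at most $2/s$, and no multiple of a form $x_e-x_f$
vanishes.

Any other form with two terms vanishes for at most one pair of colours, since
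the quotients $\xi_i/\xi_{i'}$, $i\ne i'$, are distinct. So it vanishes with
probability at most $4/s^2$. For a form with at least three terms, condition on
all choices made before the first of its last three edges. By
Lemma~\ref{l:zeros}, at most $c_3s$ colourings of these three edges make it
vanish, which has probability at most $8c_3/s^2$. For large $K$, the sum of
these probabilities over all forms is less than $1$.
\end{proof}

\begin{theorem}
\label{t:upper}
Let $\F$ be an infinite field, $n\in\N$, $k\in\N\cup\{\infty\}$ and
$\kappa=\min\{n,k\}$. Then, with an absolute constant $K$,
\[
\nu_\F(n,k)\le K\min\bigl\{\kappa^{1/3}\log^{8/3}(2n),\ \kappa^{1/2}\bigr\}.
\]
\end{theorem}
\begin{proof}
Given a pattern, take $D_1,\dots,D_t$ from Lemma~\ref{l:reduce}. We have
$t\le\kappa$ and may assume $t\ge1$. Choose $\Delta$, $\omega$ and the $D'_j$
by Proposition~\ref{p:sparse}, and then a colouring $\varphi$ for the $D'_j$ by
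Proposition~\ref{p:colour}. With one more indeterminate $\tau$, substitute
\[
x_e=\tau^{\omega_e}\xi_{\varphi(e)} .
\]
Only $O(t^{1/3}\Delta^{8/3})$ distinct monomials occur here. If $\Omega_j$ is
the greatest $\omega$-weight of a perfect matching of $D_j$, then by (F1) the
coefficient of $\tau^{\Omega_j}$ in $\det D_j$ is the coloured determinant
$\pm\det D'_j$, which is nonzero. So $\prod_j\det D_j$ is a nonzero polynomial
in $\tau$ and $\xi$, and it is nonzero at some point over the infinite field
$\F$. Setting all parameters other than the $x_e$ to zero, we obtain a common
maximizer of order $k$ that meets the first bound. The second bound follows in
the same way from Proposition~\ref{p:sqrt}.
\end{proof}

Next we determine the exact order at which the values $0$ and $1$ cease to
suffice.

\begin{theorem}
\label{t:six}
Over any field, every pattern has a common maximizer of order $6$ in
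$\{0,1\}^q$, and some pencil has no common maximizer of order $7$ in
$\{0,1\}^q$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:reduce}, there are matchings $M_1$, $M_2$, $M_3$ such that
$M_i$ is optimal for both $2i-1$ and $2i$. Choose them so that their union $F$
is as small as possible. We claim that $M_i$ is the only perfect matching of
$D_{M_i}$ that is contained in $F$.

Otherwise, say for $i=1$, the set $F$ contains an $M_1$-alternating cycle $Z$
whose two perfect matchings have equal weight. Exchanging these two within any
matching preserves its cardinality and weight. If some edge of $Z$ is not in
$M_2\cup M_3$, the exchange in $M_1$ makes $F$ smaller. If
$Z\subseteq M_2\cup M_3$, the two perfect matchings of $Z$ are $M_2\cap Z$ and
$M_3\cap Z$. One of them, say the first, equals $M_1\cap Z$, and then the
exchange in $M_3$ makes $F$ smaller. This proves the claim. Set $x_e=1$ for
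$e\in F$ and all other parameters to zero. Then $\det D_{M_i}=\pm1$ for
$i=1,2,3$, and Lemma~\ref{l:criterion} applies.

For the second assertion, let $\Gamma$ be the cycle with vertices
$v_0,\dots,v_7$, and let $x_i$ belong to the edge $\{v_i,v_{i+1}\}$, with
indices modulo $8$. Deleting $\{v_0,v_1\}$, $\{v_3,v_4\}$, $\{v_2,v_7\}$ or no
vertices leaves graphs whose determinants are, up to sign,
\[
x_2x_4x_6,\qquad x_1x_5x_7,\qquad x_0x_3x_5,\qquad
x_0x_2x_4x_6-x_1x_3x_5x_7 .
\]
At every point of $\{0,1\}^8$, one of them vanishes. Apply
Proposition~\ref{p:embed} with $t=4$.
\end{proof}

Finally, it is essential in Theorem~\ref{t:upper} that the values can be picked
from a large field. In characteristic $2$, the field size that guarantees a
common maximizer grows linearly with $k$.

\begin{proposition}
\label{p:binary}
Let $|\F|=2^r$. Then every pattern has a common maximizer of order $2|\F|-2$,
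and some pencil has none of order $4|\F|-1$.
\end{proposition}
\begin{proof}
For $k=2|\F|-2$, the product of the determinants in Lemma~\ref{l:reduce} is a
nonzero polynomial of degree less than $|\F|$ in each variable. So it is
nonzero at some point.

For the second assertion, let $\Gamma$ have rows and columns $0,\dots,r+1$,
with parameters $a_i$, $b_i$, $c_i$ in the positions $(0,i)$, $(i,0)$, $(i,i)$
for $1\le i\le r+1$. Apply Proposition~\ref{p:embed} to the principal minors on
$\{1,\dots,r+1\}$ and on $\{0\}\cup S$, for all nonempty
$S\subseteq\{1,\dots,r+1\}$. There are $t=2|\F|$ of them. If the first is
nonzero, then all $c_i$ are nonzero, and the others equal
\[
\Bigl(\prod_{i\in S}c_i\Bigr)\sum_{i\in S}a_ib_i/c_i .
\]
One of these vanishes, because any $r+1$ elements of $\F$ are linearly
dependent over the field with two elements.
\end{proof}

\section{Conclusions}
The existence of maximizers with entries $0$ and $1$, proved in \cite{Reissig}
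for each single Toeplitz block matrix, extends to the first six of these
matrices taken together and fails for the first seven. For large $k$, the first
$k$ matrices can require $k^{1/3-o(1)}$ distinct values, over any field and
already for pencils. Over infinite fields, the exponent $1/3$ is exact for
general patterns with $k^{4/3}\le n\le\exp(k^{o(1)})$.

Two questions on infinite fields remain open. If the block size is not
restricted at all, our results place the exponent of $k$ between $1/3$ and
$1/2$. The block size enters our proof of the bound with exponent $1/3$ only
through Proposition~\ref{p:sparse}. If instead $n$ is given and $k=\infty$, so
that the whole generic structure at infinity is to be realized,
Theorems~\ref{t:lower} and~\ref{t:upper} give
$n^{1/4-o(1)}\le\nu_\F(n,\infty)\le n^{1/3+o(1)}$.

\end{document}
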